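# A Short Proof of the $O(\alpha/\log\alpha)$ Bound for Weighted Flow-Time Plus Energy on Unrelated Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen (ESA 2013) showed that a greedy algorithm is $O(\alpha/\log\alpha)$-competitive for weighted flow-time plus energy on unrelated machines with power function $s^\alpha$. The setting is clairvoyant and preemptive, without migration. We give a short, self-contained analysis of the same algorithm. It rests on one lemma about chords of a concave function, and uses no relaxation, dual program or fractional objective. The algorithm has a speed parameter $\beta$, and we obtain the following bounds.

1. With $\beta=1$, the ratio is at most $4(1+\frac{\alpha-1}{\ln\alpha})$ for every $\alpha>1$. This is less than half of the published ratio $8(1+\frac{\alpha}{\ln\alpha})$.
2. With Nguyen's value of $\beta$, the published ratio holds for every $\alpha\ge1.57$. Some such restriction is necessary, because that value vanishes at $\alpha=1.5671\ldots$

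## 1 Introduction

Jobs arrive over time, and each must be sent at once to one of several machines. The size and weight of a job may depend arbitrarily on the machine. A machine may run at any speed $s$, at power $s^\alpha$. The scheduler pays for the energy and for the weighted time that jobs spend in the system. An online algorithm is *$R$-competitive* if, on every instance, it pays at most $R$ times the cost of any offline schedule.

A natural algorithm sets the power of each machine proportional to its pending weight, runs the job of highest residual density, and sends each new job where it adds the least cost. Theorem 4 of Nguyen [9] bounds the competitive ratio of this algorithm by $8(1+\alpha/\ln\alpha)$.

We take this as the main theorem of [9]. Of its other theorems, the first two reprove known results and the third concerns a single machine. The fifth does not hold as printed (Section 4).

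### 1.1 Approach and Contributions

The method of [9] is to formulate a possibly non-convex relaxation, pass to its Lagrangian dual, construct dual variables and bound the dual objective. The heart of such an analysis is an inequality between the marginal cost of a job at its release and the pending weight at a later time $t$.

At fixed speed, the usual proof of this inequality first discards all later arrivals and then examines which job runs at time $t$. See [9, Lemma 2] and the three cases of [8, Lemma 4]. Speed scaling adds a difficulty: an arrival accelerates the machine and can *lower* the pending weight at time $t$ (Remark 2).

Our proof needs neither step. We follow a single quantity $G$, computed from the queue of one machine, along the actual run. It has three properties:

- It bounds the marginal cost of the job, up to the cost of running that job alone.
- It never decreases faster than a fixed rate, whatever arrives.
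- It is bounded in terms of the current pending weight.

These give the inequality (Lemma 1). Averaging it over the offline schedule and applying the AM–GM inequality bounds the ratio for all $\alpha>1$ and $\beta>0$ (Theorem 1). Corollary 1 then substitutes values of $\beta$. No result from the scheduling literature is used.

### 1.2 Related Work

On one machine, the ratio $O(\alpha/\log\alpha)$ follows from Bansal, Chan and Pruhs [2]. On unrelated machines, Gupta, Krishnaswamy and Pruhs [6] and Anand, Garg and Kumar [1] obtained $O(\alpha^2)$. The bound $O(\alpha/\log\alpha)$ is due to Nguyen [9], by Lagrangian duality, and to Devanur and Huang [5], by a primal-dual method. The latter also treat arbitrary power functions and give a matching lower bound, which we do not reprove. The proceedings text of [9] omits the proof of its Theorem 4. Our comparison is therefore with the methods announced in [5, 9] and the related formulation in [8], and is not a line-by-line comparison of proofs.

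Several ingredients below are borrowed.

- Charging each job its marginal cost and comparing that cost with later pending weight is the scheme of [1, 9]. Lemma 1 has the shape of a dual constraint, and a close relative appears for a non-preemptive problem in [8, Section 3].
- Averaging such inequalities over the offline schedule is weak duality written out. Jäger, Lindermayr and Zondervan [7] argue in this direct way for non-clairvoyant scheduling at fixed speed.
- Integrals of pending weight over inverse density are familiar from the potential functions of [2, 3, 6].

Chen, Im and Petety [4] give another analysis of greedy dispatch at fixed speed.

Our contribution is the proof of Lemma 1 through the truncated integral $G$. Unlike the potential functions just mentioned, $G$ does not involve the offline schedule.

## 2 Preliminaries

There are finitely many jobs. Job $j$ is released at time $r_j\ge0$, when its size $p_{ij}>0$ and weight $w_{ij}>0$ on each machine $i$ are revealed. A schedule, online or offline, assigns $j$ to one machine $i$. It processes $j$ at a rate $x_j(t)\ge0$ that vanishes outside $[r_j,C_j)$ and has integral $p_{ij}$. The job is *pending* during $[r_j,C_j)$. Its *residual density* is its weight divided by its remaining size.

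Let $s_i(t)$ be the sum of the rates on machine $i$, and let $W_i(t)$ be the total weight pending there. The weighted flow-time and the energy are
$$
\mathcal F=\sum_i\sum_{j\text{ on }i}w_{ij}(C_j-r_j)=\sum_i\int_0^\infty W_i(t)\,dt,
\qquad
\mathcal E=\sum_i\int_0^\infty s_i(t)^\alpha\,dt .
$$
Throughout, $\alpha>1$ and $\gamma=1-1/\alpha\in(0,1)$. (At $\alpha=1$ the bound of [9] is vacuous.)

## 3 Weighted Flow-Time Plus Energy

**The Problem.** The objective is $\mathcal F+\mathcal E$. We analyze the algorithm of [9, Section 4.2], which has a parameter $\beta>0$.

### 3.1 The Algorithm

**Scheduling Policy.** Each machine $i$ lists its pending jobs in non-decreasing order of residual density. Ties are resolved at insertion by any fixed rule. The machine runs the last job of the list at speed $\beta W_i(t)^{1/\alpha}$, so $\mathcal E=\beta^\alpha\mathcal F$. Running the last job raises its residual density, so the list stays sorted.

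When discussing one list, we number its jobs $1,\dots,n$. We write $w_k$ for their weights and $q_k$ for their remaining sizes, and put $S_k=w_1+\dots+w_k$ and $S_0=0$. If nothing else arrives, job $k$ runs for time $q_k/(\beta S_k^{1/\alpha})$, during which the pending weight is $S_k$. The weighted flow-time still to accrue is then
$$
\frac1\beta\sum_{k=1}^n q_kS_k^\gamma. \tag{1}
$$

**Assignment Policy.** When job $j$ arrives, let $\Delta_{ij}$ be the increase in (1) that inserting $j$ into the list of machine $i$ would cause. The job goes to a machine minimizing $\Delta_{ij}$. Simultaneous arrivals are handled one at a time.

The sum of (1) over all machines starts and ends at zero. It jumps by $\min_i\Delta_{ij}$ when $j$ arrives, and otherwise falls at rate $\sum_iW_i(t)$. Hence
$$
\mathcal F=\sum_j\min_i\Delta_{ij}. \tag{2}
$$

### 3.2 Analysis

**Lemma 1.** *For every job $j$, machine $i$ and time $t\ge r_j$,*
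$$
\Delta_{ij}\le w_{ij}(t-r_j)+\frac{p_{ij}}{\beta}\Big(W_i(t)^\gamma+w_{ij}^\gamma\Big).
$$

*Proof.* Write $p=p_{ij}$, $w=w_{ij}$ and $\rho=p/w$. For the list of machine $i$ at any moment, let $\sigma_k=(S_k^\gamma-S_{k-1}^\gamma)/w_k$. This is the slope of the chord of the concave function $x^\gamma$ over $[S_{k-1},S_k]$. Comparing it with the chords over $[S_k,S_k+w]$ and $[0,S_k]$ gives
$$
\frac{(S_k+w)^\gamma-S_k^\gamma}{w}\ \le\ \sigma_k\ \le\ S_k^{-1/\alpha}. \tag{3}
$$
Let $V(z)$ be the total weight of the listed jobs with $q_k/w_k>z$. These jobs form a prefix of the list, so $V(z)^\gamma$ is the sum of $\sigma_kw_k$ over them. Therefore
$$
G:=\int_0^\rho V(z)^\gamma\,dz=\sum_{k=1}^n\sigma_k\min\{q_k,\rho w_k\}. \tag{4}
$$

Let $G_0$ be the value of $G$ just before $j$ is assigned. Suppose that $j$ would be inserted after the first $\ell\ge0$ jobs. The minimum in (4) is $\rho w_k$ for $k\le\ell$ and $q_k$ for $k>\ell$, so $G_0=\rho S_\ell^\gamma+\sum_{k>\ell}\sigma_kq_k$. Using (1), the left half of (3) and $(S_\ell+w)^\gamma\le S_\ell^\gamma+w^\gamma$, we get
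$$
\beta\Delta_{ij}=p(S_\ell+w)^\gamma+\sum_{k>\ell}q_k\big((S_k+w)^\gamma-S_k^\gamma\big)\le pw^\gamma+wG_0. \tag{5}
$$

Now keep $\rho$ fixed and follow $G$ along the actual run until time $t$.

- An arrival can only increase $V$, so it does not decrease $G$.
- A completion deletes the last term of the sum in (4), which is zero at that moment.
- Between these events, if the list is non-empty, only $q_n$ changes. It falls at rate $\beta S_n^{1/\alpha}$, so $G$ falls at rate at most $\beta$ by the right half of (3).

At time $t$ we have $V(z)\le W_i(t)$ for all $z$, so $G\le\rho W_i(t)^\gamma$. Thus $G_0\le\beta(t-r_j)+\rho W_i(t)^\gamma$. Substituting in (5) proves the lemma. ∎

**Theorem 1.** *Let $\alpha>1$ and $\beta>0$. Put $b=\max\{\beta^\alpha,\beta^{-\alpha}\}$ and $c=\gamma\,\alpha^{-1/(\alpha-1)}<1$. The competitive ratio of the algorithm is at most*
$$
\frac{2(1+b)}{1-c}\ \le\ 2(1+b)\Big(1+\frac{\alpha-1}{\ln\alpha}\Big).
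$$

*Proof.* Fix any schedule of finite cost and mark its quantities with a star. Suppose that it assigns $j$ to machine $i$. Whenever it processes $j$, we have $r_j\le t<C_j^*$ and $w_{ij}\le W_i^*(t)$. Averaging Lemma 1 against the probability density $x_j^*(t)/p_{ij}$ therefore gives
$$
\Delta_{ij}\le w_{ij}(C_j^*-r_j)+\int_0^\infty\frac{x_j^*(t)}{\beta}\Big(W_i(t)^\gamma+W_i^*(t)^\gamma\Big)dt .
$$
Summing over $j$ and using (2),
$$
\mathcal F\le\mathcal F^*+\sum_i\int_0^\infty\frac{s_i^*(t)}{\beta}\Big(W_i(t)^\gamma+W_i^*(t)^\gamma\Big)dt .
$$
For $u,W\ge0$, the AM–GM inequality with weights $1/\alpha$ and $\gamma$ gives
$$
uW^\gamma=(\alpha u^\alpha)^{1/\alpha}\big(\alpha^{-1/(\alpha-1)}W\big)^\gamma\le u^\alpha+cW .
$$
Apply this to both terms of the integrand with $u=s_i^*(t)/\beta$. We obtain
$$
(1-c)\mathcal F\le(1+c)\mathcal F^*+2\beta^{-\alpha}\mathcal E^*\le2\max\{1,\beta^{-\alpha}\}(\mathcal F^*+\mathcal E^*).
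$$
The algorithm pays $(1+\beta^\alpha)\mathcal F$, and $(1+\beta^\alpha)\max\{1,\beta^{-\alpha}\}=1+b$. This proves the first bound. The second follows from $1/c\ge\alpha^{1/(\alpha-1)}\ge1+\frac{\ln\alpha}{\alpha-1}$. ∎

### 3.3 Choice of the Speed Parameter

The bound of Theorem 1 is smallest at $\beta=1$. To recover the statement of [9] with its own parameter, we also evaluate the bound at
$$
\beta_N=\frac1{\alpha-1}\big(\alpha-1+\ln(\alpha-1)\big)^{(\alpha-1)/\alpha}.
$$

**Corollary 1.**

(i) *With $\beta=1$, the algorithm is $4(1+\frac{\alpha-1}{\ln\alpha})$-competitive for every $\alpha>1$.*

(ii) ([9, Theorem 4]) *With $\beta=\beta_N$, it is $8(1+\frac{\alpha}{\ln\alpha})$-competitive for every $\alpha\ge1.57$.*

*Proof.* Part (i) is the case $b=1$. For (ii), put $a=\alpha-1$ and $y=(\ln a)/a>-1$. Then
$$
\beta_N^\alpha=(1+y)^a/a=\big((1+y)e^{-y}\big)^a\le1,
$$
so $b=a(1+y)^{-a}$.

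If $a\ge1$, then $y\ge0$ and
$$
\ln b=a\big(y-\ln(1+y)\big)\le\frac{ay^2}{2}=\frac{(\ln a)^2}{2a}\le\frac2{e^2}.
$$
Hence $2(1+b)<5$, which suffices.

For $0.57\le a\le1$, note that $y$ increases with $a$. On $[0.6,1]$ we have $1+y\ge0.148$, so $b\le1/0.148<8$. On $[0.57,0.6]$ we have $1+y\ge0.0138$, so $b\le0.6\cdot0.0138^{-0.6}<8$. Also $\gamma\le1/2$ and $(1+a)^{1/a}\ge2$, so $c\le1/4$. The ratio is thus at most $24<8(1+e)\le8(1+\alpha/\ln\alpha)$. ∎

*Remark 1.* The statement in [9] carries no lower limit like the one in (ii), but it needs one. The expression $\alpha-1+\ln(\alpha-1)$ is negative below $\alpha_0=1.5671\ldots$, so the formula for $\beta_N$ is meaningful only above $\alpha_0$. Moreover, $\beta_N\to0$ as $\alpha\downarrow\alpha_0$. On a single job of unit size and weight, the algorithm pays at least $1/\beta_N$, while running at unit speed costs $2$. So the printed bound fails just above $\alpha_0$. We do not locate the exact threshold within $(\alpha_0,1.57)$. Part (i) gives a ratio better than the printed one for all $\alpha>1$.

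*Remark 2.* Later arrivals can lower the pending weight, so they could not simply have been discarded in Lemma 1. Take $\alpha=2$, $\beta=1$ and one machine holding $400$ jobs of unit size and weight. It empties after time $\sum_{k=1}^{400}k^{-1/2}$. Adding a job of size $5$ and weight $4$ changes this time to $\sum_{k=5}^{404}k^{-1/2}+5/2$, which is smaller.

## 4 A Note on General Cost Functions of Flow-Time

This section explains why we do not reprove [9, Theorem 5]. Nothing above depends on it.

That theorem concerns the objective $\sum w_{ij}f(C_j-r_j)$ for a class of functions that includes $f(z)=z^2$. It asserts a ratio depending only on $f$ and $\epsilon$ when the algorithm has speed $1$ and the adversary has speed $1-3\epsilon$. Each machine runs its job of highest residual density. For jobs of unit size, the printed assignment rule minimizes the increase of $\sum_uw_{iu}f(Q_u)$, where $Q_u$ is the time *remaining* until job $u$ completes. This rule ignores how long a job has already waited.

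Take $f(z)=z^2$, $\epsilon\le1/6$, three machines and jobs $0,\dots,N$ of unit size. Job $0$ arrives first, at time $0$, with weight $1$ on machine 1. Job $j\ge1$ arrives at time $j-1$ with weight $2$ on machine 1. All weights on the other two machines are $6$.

Job $0$ goes to machine 1. Each later job scores $2f(1)+f(2)-f(1)=5$ there and $6$ elsewhere, so it also goes to machine 1 and runs ahead of job $0$. The algorithm therefore pays at least $(N+1)^2$. The adversary uses the three machines in rotation, finishes each job within time $2$ of its release, and pays at most $24(N+1)$. The ratio of the printed rule is thus unbounded. We make no claim about modified rules.

## 5 Conclusion and Further Directions

The $O(\alpha/\log\alpha)$ guarantee for greedy dispatch follows from the two chord inequalities in (3). The left one bounds the cost of inserting a job in terms of $G$. The right one limits how fast $G$ can fall.

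Lemma 1 uses only that the pending weight divided by the speed is a concave, non-decreasing function of that weight, vanishing at zero. It would be interesting to know whether the same argument recovers the guarantees of [5] for arbitrary power functions.
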